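# Restrictive Strategies

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1.1 Three Constraints on a Language Learner

A child acquiring a language is presumably never thrown into endless deliberation by what she hears. She does not seem to entertain grammars with only finitely many sentences, and she forgets most of the sentences addressed to her. Each of these traits could limit what she is able to learn. Osherson, Stob, and Weinstein (1982), henceforth OSW, examined many such traits within the model of Gold (1967). Their paper labels no single statement as its main theorem, but its conclusion rests on the following result, which I take to be the main one. The terms are defined in Sections 2 and 3.

**THEOREM** (OSW).

(a) *Some exactly identifiable class of languages is exactly identified by no total machine* (OSW 3.1B).

(b) *Some identifiable class of infinite languages is identified by no nontrivial machine* (OSW 3.2A).

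(c) *Some exactly identifiable class is identified by no $n$-memory-limited machine, whatever $n$ may be* (OSW 3.3C).

(d) *The three strategies together are strictly more restrictive than each alone* (OSW, Sect. 4).

Sections 3.1–3.4 give a simpler proof of this theorem. One might instead regard OSW's characterization of prudent learning (OSW 3.1G) as their principal result, so Section 3.5 proves that as well. No result of learning theory is assumed. The only named theorem used is the recursion theorem.

### 1.2 Earlier Proofs and Related Ideas

OSW prove (a) and (b) by unrelated arguments. For (a) they define a class from the behavior of all machines, and its learner must watch those machines for errors and changes of mind. For (b) they tag each infinite r.e. set with its index. They then need an effective transformation that removes tags while keeping every infinite conjecture infinite, followed by a second diagonalization. Both steps are left to the reader. As I recall it, the treatment of (b) in their book (1986) follows the same plan, and I know of no simpler earlier proof of either part.

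Here one learner and one two-line diagonalization serve for both parts, and each impossibility is then read off a single formula. The main change in (b) is to record the *times* at which elements enter an r.e. set instead of the elements themselves. This makes the languages uniformly recursive, so conjectures need no transforming. It also yields exact identifiability, which OSW defer to later work. Tagging, and failing by remaining silent, are their devices. The diagonalization is classical (see Rogers, 1967), and the complexity of index sets is already applied to exact learning in their book.

For (c) I claim only a small gain. The example adapts a standard one for learners that remember one datum (Jain et al., 1999; see also Berger et al., 2020). The version below treats every $n$, uses only infinite languages, and dispenses with the locking sequence lemma of Blum and Blum (1975), on which OSW rely.

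The proofs of the characterization that I know search for least locking sequences. OSW do so by citing the Blums' order-independence theorem (see also Fulk, 1990). Section 3.5 compares two texts directly instead. The comparison is OSW's with a common prefix added, and the forcing of mind changes in its proof is the argument of Gold and the Blums. The closest later work concerns learning in a prescribed enumeration of a class (Jain, Stephan, and Ye, 2007) and the limiting verification and comparison of indices (Gao et al., 2018).

## 2. PRELIMINARIES

The model is that of OSW.

### 2.1 Texts and Identification

A *language* is a nonempty r.e. subset of $N$.¹ The r.e. set with index $e$ is $W_e$. A *text* for $L$ is an infinite sequence whose range is $L$. A *machine* is a partial recursive function from finite sequences to indices.

A machine $M$ *converges* to $e$ on a text if it is defined on all initial segments of the text and has value $e$ on all but finitely many. It *identifies* $L$ if on each text for $L$ it converges to an index for $L$. The class of languages it identifies is $\mathbf L(M)$. It *identifies* a class $\mathbf L$ if $\mathbf L\subseteq\mathbf L(M)$, and does so *exactly* if $\mathbf L=\mathbf L(M)$.

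¹ Texts in OSW have no pauses. The empty set therefore has no text, and I leave it out of all classes.

### 2.2 Comparing Strategies

A *strategy* is a set of machines. One strategy is *strictly more restrictive* than another if the classes exactly identified by its members form a proper subfamily of those exactly identified by members of the other. Deleting "exactly" gives the corresponding notion for identification.

### 2.3 Notation

Juxtaposition denotes concatenation, and $t[n]$ consists of the first $n$ entries of $t$. A sequence is *over* $A$ if its entries lie in $A$. Fix a recursive pairing bijection $\langle i,x\rangle$. Let $W_{i,s}$ be the finite part of $W_i$ enumerated within $s$ steps, and let
$$\mathrm{INF}=\{i: W_i\text{ is infinite}\}.$$
A class is *r.e. indexable* if it equals $\{W_e:e\in X\}$ for some r.e. set $X$.

A condition on $i$ is $\Sigma_2$ if it can be written $\exists a\,\forall b\,P(i,a,b)$ with $P$ recursive. By contracting quantifiers, an existentially quantified conjunction of r.e. and co-r.e. conditions is $\Sigma_2$. If the sets $L_i$ are uniformly recursive, the condition $W_e\subseteq L_i$ is co-r.e. in $e$ and $i$.

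**LEMMA 2.3A** (classical). *INF is not $\Sigma_2$.*

*Proof.* Suppose that $i\in\mathrm{INF}\iff\exists a\,\forall b\,P(i,a,b)$. The recursion theorem provides, for any r.e. relation $Q$, an $i$ with $W_i=\{c:Q(i,c)\}$. So take $i$ with
$$W_i=\{c:\forall a\le c\ \exists b\ \neg P(i,a,b)\}.$$
This set is finite just in case $\exists a\,\forall b\,P(i,a,b)$, that is, just in case it is infinite. ∎

## 3. THE STRATEGIES, SINGLY AND TOGETHER

The first two strategies are restrictive because they would make INF a $\Sigma_2$ set. The third is restrictive because a learner that has settled on a conjecture records nothing further. After combining the three we turn to prudence.

### 3.1 Answering Every Input

*Totality.*

**DEFINITION.** A machine is *total* if it is defined on every finite sequence.

One partial machine supplies the positive halves of both (a) and (b).

**LEMMA 3.1A.** *Let the sets $L_i\subseteq\{\langle i,x\rangle:x\in N\}$ be uniformly recursive, and nonempty for $i\in\mathrm{INF}$. Then $\{L_i:i\in\mathrm{INF}\}$ is exactly identifiable.*

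*Proof.* On the empty sequence output $0$. On a sequence of length $n$ beginning with $\langle i,x\rangle$, wait until $n$ elements have appeared in $W_i$, and then output an index for $L_i$ computed from $i$. On a text beginning with $\langle i,x\rangle$, this machine converges to an index for $L_i$ if $i\in\mathrm{INF}$, and is eventually undefined otherwise. ∎

**PROPOSITION 3.1B.** *Let $S_i=\{\langle i,0\rangle\}$. The class $\mathbf S=\{S_i:i\in\mathrm{INF}\}$ is exactly identifiable, but not by a total machine.*

*Proof.* Lemma 3.1A gives the first claim. Let $t_i$ be the only text for $S_i$. If $M$ is total and $\mathbf L(M)=\mathbf S$, then
$$i\in\mathrm{INF}\iff\exists e\,\exists m\,\big[\langle i,0\rangle\in W_e\ \ \&\ \ W_e\subseteq S_i\ \ \&\ \ \forall k\ge m\ M(t_i[k])=e\big].$$
The right side is $\Sigma_2$, contrary to Lemma 2.3A. ∎

### 3.2 Expecting an Infinite Language

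*Nontriviality.*

**DEFINITION.** A machine $M$ is *nontrivial* if $W_e$ is infinite for each $e\in\operatorname{range}(M)$.

**PROPOSITION 3.2A.** *Let $R_i=\{\langle i,s\rangle:W_{i,s+1}\ne W_{i,s}\}$. Then $\mathbf R=\{R_i:i\in\mathrm{INF}\}$ is an exactly identifiable class of infinite recursive languages, and no nontrivial machine identifies it.*

*Proof.* The $R_i$ are uniformly recursive, and $R_i$ is infinite just in case $i\in\mathrm{INF}$. So Lemma 3.1A gives the first claim. If a nontrivial $M$ identifies $\mathbf R$, then
$$i\in\mathrm{INF}\iff\exists e\,\big[e\in\operatorname{range}(M)\ \ \&\ \ W_e\subseteq R_i\big].$$
Indeed, $M$ conjectures each infinite $R_i$, whereas a finite $R_i$ has no infinite subset. The right side is $\Sigma_2$, contrary to Lemma 2.3A. ∎

### 3.3 Forgetting Earlier Data

*Memory-limitation.*

**DEFINITION** (Wexler and Culicover, 1980). Let $n\ge1$. A machine $M$ is *$n$-memory-limited* if, for $\sigma$ of length at least $n$, $M(\sigma)$ depends only on the last $n$ entries of $\sigma$ and on $M(\sigma^-)$. Here $\sigma^-$ is $\sigma$ without its last entry.

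**PROPOSITION 3.3A.** *Let $O$ and $E$ be the sets of odd and even numbers, and let*
$$\mathbf C=\{O\}\cup\{E\cup F:F\subseteq O,\ F\text{ finite}\}.$$
*A total, nontrivial machine exactly identifies $\mathbf C$, but for no $n$ does an $n$-memory-limited machine identify it.*

*Proof.* For the first claim, conjecture a fixed index for $O$ until an even number appears. Thereafter conjecture an index for $E\cup F$ computed from the set $F$ of odd numbers seen.

Suppose that an $n$-memory-limited $M$ identifies $\mathbf C$. Let $\beta$ consist of $n$ ones, and put
$$\sigma_k=1\,\beta\,3\,\beta\cdots(2k+1)\,\beta .$$
These are initial segments of one text for $O$, so $M(\sigma_k)=M(\sigma_{k+1})$ for some $k$. Let $t=0,2,4,\dots$. For every $m$, the sequences $\sigma_k\,t[m]$ and $\sigma_{k+1}\,t[m]$ have the same last $n$ entries, so by induction on $m$ they receive the same conjecture. But $\sigma_kt$ and $\sigma_{k+1}t$ are texts for different members of $\mathbf C$. ∎

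### 3.4 Combining the Constraints

**PROPOSITION 3.4A.** *For every $n\geq 1$, the intersection of totality, nontriviality, and $n$-memory-limitation is strictly more restrictive than each of the three, both for identification and for exact identification.*

*Proof.* It suffices to find in each strategy a machine $M$ such that no machine in the intersection identifies $\mathbf L(M)$. For totality and nontriviality, use the machine of Proposition 3.3A. For memory-limitation, output $0$ on the empty sequence, and answer each sequence ending in $\langle i,x\rangle$ with an index for $R_i$ computed from $i$. This machine identifies $\mathbf R$, so Proposition 3.2A applies. ∎

This completes the proof of the Theorem.

### 3.5 Conjecturing Only What Can Be Learned

*Prudence.*

**DEFINITION.** A machine $M$ is *prudent* if $W_e\in\mathbf L(M)$ for every $e\in\operatorname{range}(M)$. It is *order-independent* if, for each $L\in\mathbf L(M)$, it converges to the same index on all texts for $L$.

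We first show that a learner can tell, in the limit, whether two texts present the same language.

**DEFINITION.** Fix a machine $M$. Sequences $\rho,\pi$ of length $n$ *match* if there is a $d\le n$ such that

(i) their ranges have the same set $D$ of members below $d$, and

(ii) $M(\sigma\rho)=M(\sigma\pi)$ for some $\sigma$ over $D$ of length at most $d$.

Testing for a match requires finitely many computations of $M$. All of them halt when $\rho$ and $\pi$ begin texts for members of $\mathbf L(M)$, since then $\sigma\rho$ and $\sigma\pi$ do too.

**LEMMA 3.5A.** *Let $t,u$ be texts for $A,B\in\mathbf L(M)$. For all sufficiently large $n$, the sequences $t[n]$ and $u[n]$ match if and only if $A=B$.*

*Proof.* Suppose that $x$ lies in just one of $A,B$. Once $x$ has appeared, (i) forces $d\le x$. This leaves finitely many candidates $\sigma$, all over $A\cap B$. For each of them, $\sigma t$ and $\sigma u$ are texts for $A$ and $B$, so $M$ converges on them to different indices. Hence eventually there is no match.

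Suppose that $A=B$. Each $d$ eventually satisfies (i), with $D=\{x\in A:x<d\}$. So it suffices to find a $\sigma$ over $A$ such that $M$ has the same limit on $\sigma t$ and $\sigma u$. If there is none, then for every $\sigma$ over $A$ one of these limits differs from $M(\sigma)$, so some extension of $\sigma$ over $A$ changes $M$'s conjecture. Starting from the empty sequence, alternately make such an extension and append the next entry of $t$. The result is a text for $A$ on which $M$ does not converge, a contradiction. ∎

**PROPOSITION 3.5B** (OSW 3.1G). *A class $\mathbf L$ is exactly identified by some prudent, order-independent machine if and only if it is identifiable and r.e. indexable.*

*Proof.* If $M$ is prudent, its range is an r.e. set that indexes $\mathbf L(M)$.

For the converse, the nowhere defined machine serves if $\mathbf L$ is empty. Otherwise let $M$ identify $\mathbf L=\{W_{f(i)}:i\in N\}$, with $f$ total recursive. Compute a text $u_i$ for $W_{f(i)}$ uniformly in $i$, repeating its first element whenever nothing new is enumerated. For $\rho$ of length $n$, let
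$$M'(\rho)=f(i)\quad\text{for the least } i\le n\text{ such that }\rho\text{ and }u_i[n]\text{ match},$$
and let $M'(\rho)=f(0)$ if there is no such $i$. (If a test fails to halt, $M'(\rho)$ is undefined.)

By Lemma 3.5A, on every text for $L\in\mathbf L$ the machine $M'$ converges to $f(k)$, where $k$ is least with $W_{f(k)}=L$. It conjectures only members of $\mathbf L$. Hence $\mathbf L(M')=\mathbf L$, and $M'$ is prudent and order-independent. ∎

## 4. CONCLUSION

Totality and nontriviality are restrictive for the same reason. An unconstrained learner can make its success depend on whether an r.e. set is infinite, merely by waiting for new elements. A total learner that did exactly this for $\mathbf S$, or a nontrivial learner that identified $\mathbf R$, would supply a $\Sigma_2$ definition of infinitude. Memory-limitation fails for a different reason, one that does not involve computability and that appears after convergence on a single text. Neither these results nor the characterization of prudence requires putting the learner into a normal form.
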